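# ON ESTIMATING ONE SIDE OF A DIMENSION-FOLDING SUBSPACE

Claude

*Autonomous unpublished manuscript*

Dimension folding reduces the rows and the columns of a matrix predictor separately, so that each reduction can be interpreted by itself. We determine how well the short side can be estimated when the sample is too small to estimate the long side. The setting is two-class normal discrimination with a $p\times q$ predictor, a rank-one discriminant of fixed strength, fixed $q$, and an unknown covariance with spectrum in a fixed interval $[1,\kappa]$, $\kappa>1$. For $p^{k/(k+1)}\ll n\ll p^{(k+1)/(k+2)}$, we obtain the limit of the minimax risk in closed form, for every $k$. The limit is positive, so uniform consistency requires $n\ge p^{1-o(1)}$, whereas $n\gg\sqrt p$ suffices if the covariance is separable. Deciding which of two columns carries the signal has threshold $p^{k/(k+1)}$, where $k=\lfloor\pi/(4\arctan\kappa^{-1/2})\rfloor$. The lower bounds hold for all procedures, regardless of computing cost.

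**1. Introduction.** The rows and columns of a matrix predictor often have different meanings and very different sizes, and the scientific question may concern only one of them. An example is the electroencephalography study that led Li, Kim and Altman (2010) to introduce dimension folding. There $\mathbf X$ records 256 times by 64 channels, and one seeks $\mathbf a$ and $\mathbf b$ such that

$$Y\perp\!\!\!\perp \mathbf X\mid \mathbf a^T\mathbf X\mathbf b. \tag{1}$$

A main attraction of (1) is that the right dimension-folding subspace, $\operatorname{span}(\mathbf b)$, tells us which channels matter. The study has 122 subjects, more than the number of channels but fewer than the number of times. This raises the question of whether the channel subspace can be learned from a sample too small to reveal the time subspace.

For white noise it can: Cai and Zhang (2018) showed that one singular subspace of a noisy low-rank matrix may be estimable when the other is not. The formulation of Li, Kim and Altman, however, puts no structure on the covariance $\boldsymbol\Sigma$ of $\operatorname{vec}(\mathbf X)$. We show that this generality has a large cost even when $\boldsymbol\Sigma$ is well conditioned, and we compute the cost exactly.

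Let $\mathbf X$ be $p\times q$, with $q\ge2$ fixed and $p\to\infty$. Suppose there are two equally likely normal classes with opposite means, a fixed Mahalanobis distance, a rank-one discriminant, and a common unknown covariance $\mathbf I\preceq\boldsymbol\Sigma\preceq\kappa\mathbf I$. We prove that, for each $k\ge1$,

$$\inf_{\hat{\mathbf b}}\sup E\|\mathbf P_{\hat{\mathbf b}}-\mathbf P_{\mathbf b}\|^2\longrightarrow 2\min\Big\{\frac{t_k^2}{1+t_k^2},\,1-\frac1q\Big\}\qquad\text{if } p^{\frac{k}{k+1}}\ll n\ll p^{\frac{k+1}{k+2}}. \tag{2}$$

Here $\mathbf P$ denotes orthogonal projection, the norm is the Frobenius norm, and $t_k>0$ is the elementary function of $\kappa$ given in (4). Thus the limiting risk is a step function of $\log n/\log p$ with infinitely many steps. It does not depend on how well the classes are separated. Even for $q=2$, when the target is a single angle, $p^{0.99}$ observations do not permit uniformly consistent estimation. We also find the exact sample-size exponent for testing between any two given channel subspaces.

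Work that followed Li, Kim and Altman has often adopted a separable covariance $\boldsymbol\Sigma_R\otimes\boldsymbol\Sigma_L$; see, for example, Ding and Cook (2014) and the minimax theory for tensor classification of Chen, Han and Li (2024). Under that assumption the steps in (2) disappear. Minimax lower bounds for conventional dimension reduction, such as that of Huang, Tian and Lin (2023), concern the whole central subspace and do not address one factor of it.

The closest work in method is Kong and Valiant (2018). They estimated the unexplained variance of a regression with unknown, well-conditioned covariance to accuracy $\varepsilon$ from roughly $p^{1-1/\log(1/\varepsilon)}$ observations, and gave a corresponding lower bound. We borrow their idea of estimating polynomials in $\boldsymbol\Sigma$ without bias. Their target is a scalar, their model has no rank constraint, and their bounds do not identify a limiting risk. In our problem the competing discriminants must all have rank one, and this requirement determines the value of $t_k$.

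In Section 2, we specify the model and the constants. In Section 3, we solve an extremal problem for tridiagonal matrices. In Section 4, we use it, with iterated Kronecker envelopes, to construct an estimator. In Section 5, we give a condition under which two models cannot be distinguished, and in Section 6 we construct least favorable models that satisfy it. The main theorems are assembled in Section 7, and their scope is discussed in Section 8.

**2. The model and the limiting risk.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The standard basis of $\mathbb R^q$ is $\mathbf e_1,\dots,\mathbf e_q$. A covariance of $\operatorname{vec}(\mathbf X)$ is regarded as an operator on $\mathbb R^{p\times q}$. Limits are taken as $p\to\infty$ with $n=n(p)$, and $x\ll y$ means $x/y\to0$. Constants $C$ never depend on $n$ or $p$.

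DEFINITION 1. Fix $q\ge2$, $\kappa>1$ and $\delta>0$. The class $\mathcal P_p$ consists of the models in which $Y$ is uniform on $\{-1,1\}$, $\mathbf X\mid Y\sim N(Y\mathbf M,\boldsymbol\Sigma)$, and

$$\mathbf I\preceq\boldsymbol\Sigma\preceq\kappa\mathbf I,\qquad \boldsymbol\Sigma^{-1}\mathbf M=\mathbf a\mathbf b^T,\qquad\langle\mathbf M,\boldsymbol\Sigma^{-1}\mathbf M\rangle=\delta^2 \tag{3}$$

for some $\mathbf a\in\mathbb R^p$ and some unit vector $\mathbf b\in\mathbb R^q$.

The log odds are $2\mathbf a^T\mathbf X\mathbf b$, so the left and right dimension-folding subspaces are $\operatorname{span}(\mathbf a)$ and $\operatorname{span}(\mathbf b)$. For $n$ independent observations, put

$$\mathcal R(n,p)=\inf_{\hat{\mathbf b}}\sup_{\mathcal P_p}E\|\mathbf P_{\hat{\mathbf b}}-\mathbf P_{\mathbf b}\|^2=\inf_{\hat{\mathbf b}}\sup_{\mathcal P_p}2E[1-(\hat{\mathbf b}^T\mathbf b)^2],$$

where $\hat{\mathbf b}$ ranges over all, possibly randomized, unit-vector estimators. The matrices $\mathbf Z_i=Y_i\mathbf X_i$ are i.i.d. $N(\mathbf M,\boldsymbol\Sigma)$ and independent of the labels. We may therefore treat $\mathbf Z_1,\dots,\mathbf Z_n$ as the data.

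DEFINITION 2. Let

$$\alpha=\arctan\kappa^{-1/2}\in(0,\pi/4),\qquad\rho=\tan(\pi/4-\alpha)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For $k\ge1$, let $m=m_k\ge1$ be the largest integer such that $2m-1\le k$ and $(2m-1)\alpha<\pi/4$. Define

$$t_k=\rho^{\,k+1-2m}\cot(2m\alpha),\qquad r_k=2\min\Big\{\frac{t_k^2}{1+t_k^2},\,1-\frac1q\Big\},\qquad r_0=2\Big(1-\frac1q\Big). \tag{4}$$

Since $2m\alpha<\pi/2$, every $t_k$ is positive. Since $m_k$ is eventually constant, $t_k\to0$. The number $r_0$ is the risk of a random guess.

EXAMPLE 1. Let $\kappa=9$ and $q\ge3$. Then $\rho=1/2$, $m_k=1$ and $t_k=(4/3)2^{1-k}$. For $n=\lfloor p^\gamma\rfloor$, the limits in (2) are as follows.

| $\gamma$ | $(1/2,2/3)$ | $(2/3,3/4)$ | $(3/4,4/5)$ | $(4/5,5/6)$ |
|---|---|---|---|---|
| $\lim\mathcal R(n,p)$ | $32/25$ | $8/13$ | $1/5$ | $2/37$ |

In Sections 3–6, we fix $k\ge1$ and write $t=t_k$ and $L=\lfloor(k-1)/2\rfloor$. Thus $k$ is $2L+1$ or $2L+2$, and $m\le L+1$.

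**3. An extremal chain.** The constant $t_1=(\kappa-1)/(2\sqrt\kappa)$ is the tangent of the largest angle through which an operator with spectrum in $[1,\kappa]$ can turn a vector [Gustafson (1968)]. The factor $\rho^k$ is familiar from the decay of inverses of band matrices [Demko, Moss and Smith (1984)] and from lower bounds for solving linear equations [Nemirovsky (1992)]. What we need is a sharp comparison between the two ends of a tridiagonal chain.

Call the indices $0,\dots,m-1$ the left part of the chain, $k-m+1,\dots,k$ the right part, and the remaining $k+1-2m$ indices the middle. Set

$$\beta_j=(2j+1)\alpha,\qquad\beta_{k-j}=\pi/2-\beta_j\qquad(0\le j<m),$$

and $\beta_j=\pi/4$ in the middle. Define positive numbers $R_j,\nu_j$ by $R_0=\nu_0=1$ and, for $1\le j\le k$,

$$\begin{aligned}R_j\sin(\beta_j-\alpha)&=R_{j-1}\sin(\beta_{j-1}+\alpha),\\ \nu_jR_j\cos(\beta_j-\alpha)&=\nu_{j-1}R_{j-1}\cos(\beta_{j-1}+\alpha).\end{aligned} \tag{5}$$

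Within the left and right parts, $\beta_j-\alpha=\beta_{j-1}+\alpha$, so $R_j$ and $\nu_j$ are constant on each. Multiplying (5) over $j=m,\dots,k-m+1$ gives

$$R_j=\nu_j=1,\qquad R_{k-j}=1/t,\qquad\nu_{k-j}=t^2\qquad(0\le j<m). \tag{6}$$

For consecutive middle indices, $\nu_j/\nu_{j-1}=\rho^2$.

Now put $f_j=R_j\sin\beta_j\cos\alpha$ and $g_j=R_j\cos\beta_j\sin\alpha$, with $f_{-1}=g_{-1}=0$. From $f_j\pm g_j=R_j\sin(\beta_j\pm\alpha)$ and $\kappa=\cot^2\alpha$, we get

$$f_j-f_{j-1}=g_j+g_{j-1}>0,\qquad\kappa g_j^2-f_j^2=R_j^2\cos^2\alpha\cos2\beta_j\qquad(0\le j\le k). \tag{7}$$

Write $\tilde g_j=(-1)^jg_j$.

LEMMA 1. *Let $\mathbf I\preceq\mathbf S\preceq\kappa\mathbf I$ on a real inner product space. Let $\mathbf z_0,\dots,\mathbf z_k$ be pairwise orthogonal, with $\langle\mathbf z_i,\mathbf S\mathbf z_j\rangle=0$ for $|i-j|\ge2$ and $\langle\mathbf z_j,\mathbf S\sum_i\mathbf z_i\rangle=0$ for $j\ge1$. Then, with the positive weights $w_j=\cos2\beta_j$, $j<m$,*

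$$\sum_{j<m}w_j\|\mathbf z_{k-j}\|^2\le t^2\sum_{j<m}w_j\|\mathbf z_j\|^2.$$

PROOF. Let $G_{ij}=\langle\mathbf z_i,\mathbf S\mathbf z_j\rangle$, $c_0=G_{00}+G_{01}$, and $c_j=-G_{j-1,j}$ for $j\ge1$. The matrix $\mathbf G$ is tridiagonal, and each row other than row 0 sums to zero. Hence, with $x_{-1}=0$,

$$\mathbf x^T\mathbf G\mathbf x=\sum_{j=0}^kc_j(x_j-x_{j-1})^2. \tag{8}$$

By (7), this form takes the same value at $\mathbf f$ and $\tilde{\mathbf g}$. Therefore

$$\sum_jf_j^2\|\mathbf z_j\|^2\le\mathbf f^T\mathbf G\mathbf f=\tilde{\mathbf g}^T\mathbf G\tilde{\mathbf g}\le\kappa\sum_jg_j^2\|\mathbf z_j\|^2.$$

By (6) and (7), the coefficient $(\kappa g_i^2-f_i^2)/\cos^2\alpha$ equals $w_j$ at $i=j<m$, equals $-w_j/t^2$ at $i=k-j$, and vanishes in the middle. □

The next lemma shows that equality is possible.

LEMMA 2. *Let $\theta_j=\sqrt{\nu_j}$. There is a symmetric tridiagonal matrix $\mathbf J$, indexed by $0,\dots,k$, such that $\mathbf I\preceq\mathbf J\preceq\kappa\mathbf I$ and $\mathbf J\boldsymbol\theta=(c,0,\dots,0)^T$ with $c>0$. Moreover:*

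1. *if $t\le1$, then $t\le\theta_{k-j}/\theta_j\le1$ for $0\le j\le L$;*
2. *$t\ge1$ if and only if $(k+1)\alpha\le\pi/4$. In this range, $\theta_{k-j}/\theta_j=t$ for $0\le j\le L$, and $t$ is a continuous function of $\alpha$ that equals 1 at $\alpha=\pi/(4k+4)$.*

PROOF. Let $\iota_j=\nu_j(\kappa g_j+f_j)/2$ and $\iota_{k+1}=0$. Since $\kappa g_j\pm f_j=R_j\cot\alpha\cos(\beta_j\mp\alpha)$, the second line of (5) and $\beta_k+\alpha=\pi/2$ give $\iota_{j+1}=\nu_j(\kappa g_j-f_j)/2$ for $0\le j\le k$. Define $\mathbf G$ by (8) with $c_j=\iota_j/(f_j-f_{j-1})>0$. Then

$$(\mathbf G\mathbf f)_j=\iota_j-\iota_{j+1}=\nu_jf_j,\qquad(\mathbf G\tilde{\mathbf g})_j=(-1)^j(\iota_j+\iota_{j+1})=\kappa\nu_j\tilde g_j.$$

Let $\mathbf D=\operatorname{diag}(\theta_j)$ and $\mathbf J=\mathbf D^{-1}\mathbf G\mathbf D^{-1}$. The entries of $\mathbf J$ adjacent to the diagonal are negative. It has a positive eigenvector with eigenvalue 1 and an alternating eigenvector with eigenvalue $\kappa$. By the Perron–Frobenius theorem, these are its smallest and largest eigenvalues. Also, $\mathbf J\boldsymbol\theta=\mathbf D^{-1}\mathbf G\mathbf 1=(c_0,0,\dots,0)^T$.

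For $j<m$, we have $\theta_{k-j}/\theta_j=t$ by (6). Suppose first that $m\le L$. The maximality of $m$ gives $(2m+1)\alpha\ge\pi/4$. Hence $(k+1)\alpha>\pi/4$ and $\cot(2m\alpha)\le1/\rho$. For $m\le j\le L$, it follows that

$$t\le\rho^{k-2m}\le\rho^{k-2j}=\theta_{k-j}/\theta_j<1.$$

If instead $m=L+1$, then $t=\cot((k+1)\alpha)$ for odd $k$, and $t=\tan(\pi/4-\alpha)/\tan(k\alpha)$ for even $k$. Both assertions follow. □

**4. Iterated Kronecker envelopes.** Let $\boldsymbol\Sigma_{ss'}$ be the $p\times p$ covariance between columns $s$ and $s'$ of $\mathbf Z_1$. A *word of length $j$* is a vector

$$\mathbf v=\boldsymbol\Sigma_{s_1s_1'}\cdots\boldsymbol\Sigma_{s_js_j'}\mathbf M\mathbf e_s,$$

labeled by its indices. Let $\mathcal K_j\subseteq\mathbb R^p$ be the span of the words of length at most $j$, with $\mathcal K_{-1}=\{\mathbf 0\}$. In the terminology of Li, Kim and Altman (2010), $\mathcal K_0$ is the left factor of the Kronecker envelope of $\operatorname{vec}(\mathbf M)$. Likewise, $\mathcal K_{j+1}$ is the left factor of the envelope of $\mathcal H+\boldsymbol\Sigma\mathcal H$, where $\mathcal H$ is the space of matrices with columns in $\mathcal K_j$.

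DEFINITION 3. The *$k$-profile* of a model is the list of the numbers $(\mathbf M\mathbf e_s)^T\mathbf v$, for all $s$ and all words $\mathbf v$ of length at most $k-1$.

The length of this list does not depend on $p$. Since $\boldsymbol\Sigma_{ss'}^T=\boldsymbol\Sigma_{s's}$, it contains the inner product of any two words whose lengths sum to at most $k-1$.

4.1. *Population-level bound.* We first show that models with a common profile have channel directions close to one another.

THEOREM 1. *Suppose finitely many models in $\mathcal P_p$ have the same $k$-profile. Let $\mathbf b_i$ be their channel directions, and let $\pi_i>0$ sum to 1. Then $\mathbf B=\sum_i\pi_i\mathbf b_i\mathbf b_i^T$ satisfies $\|\mathbf B\|_{\rm op}\ge1/(1+t^2)$.*

PROOF. The words of length at most $L$ have the same Gram matrix in all the models. Multiplying $\mathbf X$ on the left by an orthogonal matrix does not change $\mathbf b$, so we may assume that these words coincide. Then $\mathbf M$ and $\mathcal K_0,\dots,\mathcal K_L$ are common to all the models, and their covariances $\boldsymbol\Sigma^{(i)}$ agree on matrices with columns in $\mathcal K_{L-1}$.

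Let $\mathbf Q_j$ project onto $\mathcal K_j\ominus\mathcal K_{j-1}$ for $j\le L$, and let $\mathbf Q_{L+1}$ project onto $\mathcal K_L^\perp$. These act on matrices by left multiplication. We claim that

$$\mathbf Q_j\boldsymbol\Sigma^{(i)}\mathbf Q_l\ \text{ vanishes if }|j-l|\ge2,\ \text{ and does not depend on }i\text{ if }j+l\le k-2. \tag{9}$$

The first statement holds because $\boldsymbol\Sigma_{ss'}\mathcal K_j\subseteq\mathcal K_{j+1}$. The second has just been shown when $\min(j,l)\le L-1$. The only other case is $j=l=L$ with $k=2L+2$. There the block is determined by the numbers $\mathbf v^T\boldsymbol\Sigma_{ss'}\mathbf v'$ for words of length at most $L$, and these belong to the profile.

Consider families $(\mathbf A_i)$ of $p\times q$ matrices, with inner product $\sum_i\pi_i\langle\mathbf A_i,\mathbf A_i'\rangle$, and let $\mathbf S(\mathbf A_i)=(\boldsymbol\Sigma^{(i)}\mathbf A_i)$. Let $\boldsymbol\Theta=(\mathbf a_i\mathbf b_i^T)$, and let $\bar{\boldsymbol\Theta}$ be the constant family equal to $\sum_i\pi_i\mathbf a_i\mathbf b_i^T$. For $0\le j\le L$, assign $\mathbf Q_j\bar{\boldsymbol\Theta}$ to position $j$ and $\mathbf Q_j(\boldsymbol\Theta-\bar{\boldsymbol\Theta})$ to position $k-j$. Assign $\mathbf Q_{L+1}\boldsymbol\Theta$ to position $L+1$. Let $\mathbf z_j$ be the sum of the pieces at position $j$.

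We check the conditions of Lemma 1. The pieces are pairwise orthogonal and sum to $\boldsymbol\Theta$. The family $\mathbf S\boldsymbol\Theta$ is constant and equals $\mathbf M=\mathbf Q_0\mathbf M$, so it is orthogonal to $\mathbf z_j$ for $j\ge1$. The pieces $\mathbf Q_j\bar{\boldsymbol\Theta}$ and $\mathbf Q_l(\boldsymbol\Theta-\bar{\boldsymbol\Theta})$ are at least two positions apart exactly when $j+l\le k-2$. They are then $\mathbf S$-orthogonal, because the block joining them does not depend on $i$ and the second piece has mean zero. Every other pair of pieces at least two positions apart is $\mathbf S$-orthogonal by the first part of (9).

Lemma 1 and $\|\mathbf Q_j\boldsymbol\Theta\|^2\le\|\mathbf z_j\|^2+\|\mathbf z_{k-j}\|^2$ now give

$$\sum_{j<m}w_j\|\mathbf Q_j\boldsymbol\Theta\|^2\le(1+t^2)\sum_{j<m}w_j\|\mathbf Q_j\bar{\boldsymbol\Theta}\|^2.$$

By the Cauchy–Schwarz inequality, applied to each row,

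$$\|\mathbf Q_j\bar{\boldsymbol\Theta}\|^2=\Big\|\sum_i\pi_i(\mathbf Q_j\mathbf a_i)\mathbf b_i^T\Big\|^2\le\|\mathbf B\|_{\rm op}\sum_i\pi_i\|\mathbf Q_j\mathbf a_i\|^2=\|\mathbf B\|_{\rm op}\|\mathbf Q_j\boldsymbol\Theta\|^2.$$

Finally, $\mathbf Q_0\boldsymbol\Theta\ne\mathbf 0$, since its inner product with $\mathbf M$ is $\delta^2$. The two displays prove the theorem. □

4.2. *Estimation.* The next lemma is a sample-splitting version of the moment estimates of Kong and Valiant (2018).

LEMMA 3. *If $n\gg p^{k/(k+1)}$, the $k$-profile can be estimated consistently, uniformly over $\mathcal P_p$.*

PROOF. Divide the sample into $k+1$ nearly equal groups. In an entry of the profile, replace each factor by a column of the sample mean or a block of the unbiased sample covariance, using a different group for each factor. The result is unbiased.

For a normal sample covariance with $n'$ degrees of freedom and a fixed vector $\mathbf y$,

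$$\operatorname{var}(\hat{\boldsymbol\Sigma}\mathbf y)=[(\mathbf y^T\boldsymbol\Sigma\mathbf y)\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf y\mathbf y^T\boldsymbol\Sigma]/n'\preceq2\kappa^2\|\mathbf y\|^2\mathbf I/n'.$$

Let $V_j$ be the largest operator norm of the covariance of an estimated word of length $j$. Then $V_0\le C/n$. Because $\|\mathbf M\|^2\le\kappa\delta^2$, such a word has mean squared norm at most $C+pV_j$. Conditioning on it gives

$$V_{j+1}\le CV_j+C(1+pV_j)/n.$$

The same bound applies to the variance of the final inner product with an estimated $\mathbf M\mathbf e_s$. Hence every estimated entry has variance at most $C(1+p/n)^k/n$, which tends to zero. □

LEMMA 4. *The set $\mathcal C$ of pairs ($k$-profile, $\mathbf b\mathbf b^T$) arising from $\bigcup_p\mathcal P_p$ is compact. All its points arise from $\mathcal P_{p_0}$ for a single $p_0=p_0(k,q)$.*

PROOF. Compress $\boldsymbol\Sigma$ to the matrices with columns in $\mathcal K_{k-1}+\operatorname{span}(\mathbf a)$. This preserves (3), the profile and $\mathbf b$. The dimension of that subspace is at most some $p_0(k,q)$, and we can add independent standard normal rows to reach $p_0$. Thus $\mathcal C$ is a continuous image of the compact set of triples $(\boldsymbol\Sigma,\mathbf a,\mathbf b)$ that parametrizes $\mathcal P_{p_0}$. □

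PROPOSITION 1. *If $n\gg p^{k/(k+1)}$, then $\limsup\mathcal R(n,p)\le r_k$.*

PROOF. Let $c=\max\{1/(1+t^2),1/q\}$, so that $r_k=2(1-c)$. Fix $\varepsilon>0$ and an attainable profile $\mathbf w$. Every matrix in the convex hull of $\{\mathbf b\mathbf b^T:(\mathbf w,\mathbf b\mathbf b^T)\in\mathcal C\}$ has operator norm at least $c$, by Theorem 1 and because its trace is 1. The minimax theorem therefore gives $\boldsymbol\Pi_{\mathbf w}\succeq\mathbf 0$ of trace 1 such that $\mathbf b^T\boldsymbol\Pi_{\mathbf w}\mathbf b\ge c$ for all these $\mathbf b$. By compactness of $\mathcal C$, there is $\eta_{\mathbf w}>0$ such that

$$\mathbf b^T\boldsymbol\Pi_{\mathbf w}\mathbf b>c-\varepsilon\qquad\text{whenever }(\mathbf w',\mathbf b\mathbf b^T)\in\mathcal C\text{ and }\|\mathbf w'-\mathbf w\|<3\eta_{\mathbf w}.$$

Cover the attainable profiles by finitely many balls with centers $\mathbf w_i$ and radii $\eta_{\mathbf w_i}$. Given the estimate $\hat{\mathbf w}$ of Lemma 3, choose the first $i$ with $\|\hat{\mathbf w}-\mathbf w_i\|<2\eta_{\mathbf w_i}$, or $i=1$ if there is none. Draw $\hat{\mathbf b}$ from an orthonormal eigenbasis of $\boldsymbol\Pi_{\mathbf w_i}$, with the eigenvalues as probabilities.

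With probability tending to 1 uniformly, $\hat{\mathbf w}$ is within $\min_i\eta_{\mathbf w_i}$ of the true profile. On that event, the conditional risk is $2(1-\mathbf b^T\boldsymbol\Pi_{\mathbf w_i}\mathbf b)\le r_k+2\varepsilon$. □

**5. Indistinguishable models.** For the lower bound, we hide a model of fixed size in random directions of $\mathbb R^p$.

A *template* is a pair $(\mathbf M_0,\mathbf S)$, where $\mathbf M_0\in\mathbb R^{d\times q}$ and $\mathbf I\preceq\mathbf S\preceq\kappa\mathbf I$ is an operator on $\mathbb R^{d\times q}$. Let $p'=\lfloor p/d\rfloor$, and let $\mathbf u_1,\dots,\mathbf u_d$ be independent $N(\mathbf 0,\mathbf I_{p'}/p')$ vectors. Let $\mathbf U$ be the $p\times d$ matrix whose $\ell$th column contains $\mathbf u_\ell$ in the $\ell$th group of $p'$ rows and zeros elsewhere. Normalizing its columns gives a matrix $\bar{\mathbf U}$ with orthonormal columns. With $\bar{\mathbf U}$ acting by left multiplication, set

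$$\mathbf M=\bar{\mathbf U}\mathbf M_0,\qquad\boldsymbol\Sigma=\mathbf I+\bar{\mathbf U}(\mathbf S-\mathbf I)\bar{\mathbf U}^T. \tag{10}$$

Then $\boldsymbol\Sigma^{-1}\mathbf M=\bar{\mathbf U}\mathbf S^{-1}\mathbf M_0$. So if the template satisfies (3), the model (10) belongs to $\mathcal P_p$ and has the same $\mathbf b$. Let $\mathbb P_{\mathbf S}$ be the law of $(\mathbf Z_1,\dots,\mathbf Z_n)$ under (10), averaged over $\mathbf U$. Write $\mathbf S[\ell,\ell']$ for the $q\times q$ block of $\mathbf S$ joining rows $\ell$ and $\ell'$.

DEFINITION 4. Templates $(\mathbf M_0,\mathbf S)$ and $(\mathbf M_0,\mathbf S')$ are *$k$-matched* if the rows can be given levels $h(\ell)\in\{0,1,\dots\}$ such that:

1. the rows of $\mathbf M_0$ of positive level vanish;
2. $\mathbf S[\ell,\ell']=\mathbf S'[\ell,\ell']=\mathbf 0$ when $|h(\ell)-h(\ell')|\ge2$;
3. $\mathbf S[\ell,\ell']=\mathbf S'[\ell,\ell']$ when $h(\ell)+h(\ell')\le k-2$.

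The following lemma reduces the comparison of two mixtures to a question about one observation. Its proof uses the Hoeffding decomposition in the manner of Efron and Stein (1981).

LEMMA 5. *Let $(\mathbf Z_i,\zeta_i)$, $i\le2n$, be i.i.d. given $\mathbf U$, with $E(\zeta_1\mid\mathbf U)=0$ and $E\zeta_1^2<\infty$. For every symmetric measurable $F$ with values in $[0,1]$,*

$$|E[F(\mathbf Z_1,\dots,\mathbf Z_n)\zeta_1]|\le(2n)^{-1/2}\,\|E(\zeta_1\mid\mathbf Z_1,\dots,\mathbf Z_{2n})\|_2.$$

PROOF. Let $H$ be the average of $F(\mathbf Z_1,\mathbf Z_A)-F(\mathbf Z_2,\mathbf Z_A)$ over the subsets $A\subseteq\{3,\dots,2n\}$ of size $n-1$. Then $E(H\zeta_1)=E(F\zeta_1)$, and $H$ is a function of $\mathbf Z_1,\dots,\mathbf Z_{2n}$. It suffices to show that $EH^2\le1/(2n)$.

Given $\mathbf U$, let $\sigma_j^2$ be the variance of the Hoeffding kernel of $F$ of order $j$. Then $\sum_{j\ge1}\binom nj\sigma_j^2=\operatorname{var}(F\mid\mathbf U)\le1/4$. A fixed $j$-element subset of $\{3,\dots,2n\}$ lies in a fraction $\pi_j=\binom{n-1}j/\binom{2n-2}j\le2^{-j}$ of the sets $A$. By orthogonality,

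$$E(H^2\mid\mathbf U)=2\sum_{j=0}^{n-1}\binom{2n-2}j\pi_j^2\sigma_{j+1}^2=\frac2n\sum_{j=0}^{n-1}(j+1)\pi_j\binom n{j+1}\sigma_{j+1}^2\le\frac1{2n}.\qquad\square$$

The next proof uses a draw from the posterior together with Gaussian integration by parts. Both devices are standard for spiked matrix models; see Lelarge and Miolane (2019).

THEOREM 2. *If two fixed templates are $k$-matched and $n\ll p^{(k+1)/(k+2)}$, then the total variation distance between $\mathbb P_{\mathbf S}$ and $\mathbb P_{\mathbf S'}$ tends to zero.*

PROOF. *Step 1: removing the normalization.* Let $\boldsymbol\Lambda=\operatorname{diag}(\|\mathbf u_\ell\|)$. Replacing $\bar{\mathbf U}$ by $\mathbf U$ in (10) changes only the law of $\bar{\mathbf U}^T\mathbf Z_i$, from $N(\mathbf M_0,\mathbf S)$ to $N(\boldsymbol\Lambda\mathbf M_0,\mathbf I+\boldsymbol\Lambda(\mathbf S-\mathbf I)\boldsymbol\Lambda)$. Their Kullback–Leibler divergence is at most $C\|\boldsymbol\Lambda-\mathbf I\|^2$ when $\|\boldsymbol\Lambda-\mathbf I\|\le1$. By Pinsker's inequality, the mixture changes in total variation by at most $C\sqrt n\,E\|\boldsymbol\Lambda-\mathbf I\|\le C\sqrt{n/p}\to0$. We make this replacement for both templates.

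*Step 2: interpolation.* Let $\boldsymbol\Delta=\mathbf S'-\mathbf S$ and $\boldsymbol\Gamma=\mathbf S-\mathbf I+\tau\boldsymbol\Delta\succeq\mathbf 0$, where $0\le\tau\le1$. Generate

$$\mathbf Z_i=\mathbf U\boldsymbol\xi_i+\mathbf W_i,\qquad i=1,\dots,2n,$$

where $\boldsymbol\xi_i\sim N(\mathbf M_0,\boldsymbol\Gamma)$, the $\mathbf W_i$ are standard normal, and all of these are independent of each other and of $\mathbf U$. The first $n$ observations at $\tau=0$ and $\tau=1$ have the two laws to be compared. All bounds below are uniform in $\tau$.

For an index $x=(\ell,s)$, let $\mathbf A_x$ be the $\ell$th column of $\mathbf U$ times $\mathbf e_s^T$. Let $\partial_x$ denote differentiation with respect to $\mathbf Z_1$ in the direction $\mathbf A_x$. Put

$$\eta_x=\langle\mathbf A_x,\mathbf W_1\rangle,\qquad\zeta=\frac12\sum_{x,x'}\Delta_{xx'}\big(\eta_x\eta_{x'}-\langle\mathbf A_x,\mathbf A_{x'}\rangle\big).$$

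Then $E(\zeta\mid\mathbf U)=0$, and each moment of $\eta_x$ and $\zeta$ is bounded. The heat equation and two integrations by parts in $\mathbf W_1$ give, for smooth test functions $\varphi$,

$$\frac d{d\tau}E[\varphi(\mathbf Z_1)\mid\mathbf U]=\frac12\sum_{x,x'}\Delta_{xx'}E[\partial_x\partial_{x'}\varphi(\mathbf Z_1)\mid\mathbf U]=E[\varphi(\mathbf Z_1)\zeta\mid\mathbf U]. \tag{11}$$

Thus $E(\zeta\mid\mathbf Z_1,\mathbf U)$ is the score of the nonsingular normal law of $\mathbf Z_1$ given $\mathbf U$. It follows that $(d/d\tau)EF=nE(F\zeta)$ for every $F$ as in Lemma 5. The two laws are exchangeable, so their total variation distance is attained by a symmetric $F$. Writing $\mathcal D=(\mathbf Z_1,\dots,\mathbf Z_{2n})$, we see from Lemma 5 that it suffices to prove

$$\sup_\tau\,n\|E(\zeta\mid\mathcal D)\|_2^2\to0. \tag{12}$$

*Step 3: differentiating the posterior.* Let $(\tilde{\mathbf U},\tilde{\boldsymbol\xi})$ be a draw from the law of $(\mathbf U,\boldsymbol\xi)$ given $\mathcal D$, conditionally independent of the true values. Write $\tilde E$ for expectation over this draw alone. Then $(\tilde{\mathbf U},\tilde{\boldsymbol\xi},\mathcal D)$ has the same law as $(\mathbf U,\boldsymbol\xi,\mathcal D)$. The posterior density relative to the prior is proportional to

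$$\exp\sum_i\big(\langle\mathbf Z_i,\tilde{\mathbf U}\tilde{\boldsymbol\xi}_i\rangle-\|\tilde{\mathbf U}\tilde{\boldsymbol\xi}_i\|^2/2\big).$$

This is an exponential family with natural parameter $\mathcal D$, and its normalizing constant is finite everywhere. Associate with a direction $(\mathbf B_i)_{i\le2n}$ in data space the statistic $\sum_i\langle\mathbf B_i,\tilde{\mathbf U}\tilde{\boldsymbol\xi}_i\rangle$. For a polynomial $\varphi$ in $(\tilde{\mathbf U},\tilde{\boldsymbol\xi})$, the derivative $D_1\cdots D_j\tilde E\varphi$ in $j$ directions is the joint posterior cumulant of $\varphi$ and the associated statistics $H_1,\dots,H_j$. The directions are held fixed during differentiation, but they may depend on the true values. Expanding the cumulant into moments and using Hölder's and Jensen's inequalities, we obtain, for any polynomial $\psi$ in the true values,

$$|E[\psi\,D_1\cdots D_j\tilde E\varphi]|\le C_j\|\psi\|_{j+2}\|\varphi\|_{j+2}\prod_{l=1}^j\|H_l\|_{j+2}. \tag{13}$$

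The same estimate holds with the absolute value inside the expectation, which justifies the integrations by parts below.

Let $y_{\ell c}$, $c\le p'$, be the standard normal coordinates of $\sqrt{p'}\,\mathbf u_\ell$. Put $\lambda=2n/p'\to0$ and

$$T_\ell=\mathbf u_\ell^T\tilde{\mathbf u}_\ell=\frac1{p'}\sum_cy_{\ell c}\tilde y_{\ell c},\qquad\Omega_{\ell s}=\frac1{2n}\sum_i\xi_{i\ell s}\tilde\xi_{i\ell s}.$$

For fixed noise, the data are affine in $\mathbf U$ and in $\boldsymbol\xi$ separately. The statistics associated with $\partial/\partial y_{\ell c}$ and $\partial/\partial\xi_{i\ell s}$ are, respectively,

$$\lambda\,\tilde y_{\ell c}\sum_s\Omega_{\ell s}\qquad\text{and}\qquad T_\ell\,\tilde\xi_{i\ell s}. \tag{14}$$

*Step 4: the overlaps.* For even $r$,

$$ET_\ell^r=(p')^{-r}\sum_{c_1,\dots,c_r}E\big[y_{\ell c_1}\cdots y_{\ell c_r}\,\tilde E(\tilde y_{\ell c_1}\cdots\tilde y_{\ell c_r})\big].$$

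There are at most $C(p')^{j+(r-j)/2}$ terms in which exactly $j$ indices occur only once. In such a term, integrate by parts in those $j$ variables. By (13) and (14), its absolute value is at most $C(\lambda\max_s\|\Omega_{\ell s}\|_{2r+4})^j$. Summing over $j$ gives

$$\|T_\ell\|_r\le C_r\big(\lambda\max_s\|\Omega_{\ell s}\|_{2r+4}+p^{-1/2}\big). \tag{15}$$

Now let $h(\ell)\ge1$, and expand $E\Omega_{\ell s}^r$ in the same way over the sample indices. For $x=(\ell,s)$, the variable $\xi_{ix}$ is centered by condition 1 of Definition 4. Integration by parts replaces it with $\sum_{x'}\Gamma_{xx'}\,\partial/\partial\xi_{ix'}$, even if $\boldsymbol\Gamma$ is singular. By condition 2, only rows of level at least $h(\ell)-1$ appear in this sum. Hence

$$\|\Omega_{\ell s}\|_r\le C_r\Big(\max_{\ell':\,h(\ell')\ge h(\ell)-1}\|T_{\ell'}\|_{2r+4}+n^{-1/2}\Big). \tag{16}$$

We claim that, for every $j\ge0$ and every $r$,

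$$\|T_\ell\|_r\le C_{r,j}(\lambda^{j+1}+p^{-1/2})\qquad\text{whenever }h(\ell)\ge j. \tag{17}$$

For $j=0$, this follows from (15), since $\|\Omega_{\ell s}\|_r\le C_r$. The step from $j$ to $j+1$ follows by substituting (16) into (15) and using $\lambda n^{-1/2}\le Cp^{-1/2}$.

*Step 5: the conditional mean of $\zeta$.* Define $\tilde\eta_x$ and $\tilde\zeta$ from $\tilde{\mathbf U}$ and $\tilde{\mathbf W}_1=\mathbf Z_1-\tilde{\mathbf U}\tilde{\boldsymbol\xi}_1$. Then $E(\zeta\mid\mathcal D)=\tilde E\tilde\zeta$. The integration by parts in (11) gives

$$\|E(\zeta\mid\mathcal D)\|_2^2=E[\zeta\,\tilde E\tilde\zeta]=\frac12\sum_{x,x'}\Delta_{xx'}E[\partial_x\partial_{x'}\tilde E\tilde\zeta].$$

Let $x=(\ell,s)$, $x'=(\ell',s')$ and $H_x=T_\ell\tilde\xi_{1x}$. Because $\tilde\zeta$ also depends explicitly on $\mathbf Z_1$,

$$\partial_x\partial_{x'}\tilde E\tilde\zeta=\operatorname{cum}(\tilde\zeta,H_x,H_{x'})+\operatorname{cov}(\partial_x\tilde\zeta,H_{x'})+\operatorname{cov}(\partial_{x'}\tilde\zeta,H_x)+\tilde E\,\partial_x\partial_{x'}\tilde\zeta,$$

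where the cumulant and covariances are taken under $\tilde E$. Here

$$\partial_x\tilde\zeta=T_\ell\sum_{x''}\Delta_{xx''}\tilde\eta_{x''},\qquad\partial_x\partial_{x'}\tilde\zeta=\Delta_{xx'}T_\ell T_{\ell'}.$$

By Hölder's inequality, each of the four terms has expected absolute value at most $C\|T_\ell\|_8\|T_{\ell'}\|_8$.

If $\Delta_{xx'}\ne0$, then $h(\ell)+h(\ell')\ge k-1$ and the two levels differ by at most 1. In particular, both are at least $L$. By (17),

$$n\|E(\zeta\mid\mathcal D)\|_2^2\le Cn\big(\lambda^{k+1}+\lambda^{L+1}p^{-1/2}+p^{-1}\big)\le C\big(n\lambda^{k+1}+(n\lambda^{2L+3})^{1/2}+\lambda\big).$$

Since $2L+3\ge k+1$ and $n\lambda^{k+1}\le Cn^{k+2}/p^{k+1}\to0$, this proves (12). □

**6. Folding the chain.** We now fold the matrix $\mathbf J$ of Lemma 2 in half, so that positions $j$ and $k-j$ share level $j$. The competing models will differ only at the fold. Each level receives two rows, which gives enough room to make the discriminant have rank one.

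PROPOSITION 2. *Let $0<\phi<\pi/2$ and $\tan\phi\le t_k$. Let $\mathcal V=\{\pm\mathbf e_2\}$ if $\tan\phi\le1$, and $\mathcal V=\{\pm\mathbf e_2,\dots,\pm\mathbf e_q\}$ otherwise. There are pairwise $k$-matched templates $(\mathbf M_0,\mathbf S_{\mathbf v})$, $\mathbf v\in\mathcal V$, that satisfy (3) with channel directions*

$$\mathbf b_{\mathbf v}=\cos\phi\,\mathbf e_1+\sin\phi\,\mathbf v.$$

PROOF. A template for a smaller $\kappa$ is also one for the given $\kappa$. If $t>\max(1,\tan\phi)$, part 2 of Lemma 2 allows us to decrease $\kappa$ until $t=\max(1,\tan\phi)$. So we may assume one of two cases:

$$\text{(A)}\quad\tan\phi\le t\le1,\qquad\qquad\text{(B)}\quad\tan\phi=t>1.$$

For $0\le j\le L$, put $\phi_j=\arctan(\theta_{k-j}/\theta_j)$. In case (A), Lemma 2 gives $\phi\le\phi_j\le\pi/4$, so we can choose $\chi_j$ with

$$\cos2\chi_j\cos2\phi=\cos2\phi_j. \tag{18}$$

In case (B), $\phi_j=\phi$, and we satisfy (18) by taking $\chi_j=0$.

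Let $d=2L+3$. Denote the coordinate vectors of $\mathbb R^d$ by $\mathbf x_j,\mathbf x_j'$ for $0\le j\le L$, and $\mathbf x_{L+1}$. The subscript is the level of the row. With $\sigma=\mathbf e_2^T\mathbf v$, define

$$\begin{aligned}\mathbf E_j&=(\cos\chi_j\cos\phi\;\mathbf x_j\mathbf e_1^T+\sin\chi_j\sin\phi\;\mathbf x_j'\mathbf e_2^T)/\cos\phi_j,\\ \mathbf O_j(\mathbf v)&=(\cos\chi_j\sin\phi\;\mathbf x_j\mathbf v^T+\sigma\sin\chi_j\cos\phi\;\mathbf x_j'\mathbf e_1^T)/\sin\phi_j.\end{aligned}$$

By (18), these matrices are orthonormal for each $\mathbf v$. In both cases,

$$\cos\phi_j\,\mathbf E_j+\sin\phi_j\,\mathbf O_j(\mathbf v)=(\cos\chi_j\,\mathbf x_j+\sigma\sin\chi_j\,\mathbf x_j')\,\mathbf b_{\mathbf v}^T. \tag{19}$$

Let $\mathbf V_{\mathbf v}:\mathbb R^{k+1}\to\mathbb R^{d\times q}$ be the isometry that sends coordinate vector $j$ to $\mathbf E_j$ and coordinate vector $k-j$ to $\mathbf O_j(\mathbf v)$, for $j\le L$. If $k$ is even, it sends the remaining coordinate vector $L+1$ to $\mathbf x_{L+1}\mathbf b_{\mathbf v}^T$. By (19), $\mathbf V_{\mathbf v}\boldsymbol\theta$ is a column vector times $\mathbf b_{\mathbf v}^T$.

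In case (A), set

$$\mathbf S_{\mathbf v}=\mathbf I+\mathbf V_{\mathbf v}(\mathbf J-\mathbf I)\mathbf V_{\mathbf v}^T.$$

In case (B), add to this the terms $\mathbf V_{\mathbf e_s}\mathbf Q(\mathbf J-\mathbf I)\mathbf Q\mathbf V_{\mathbf e_s}^T$ for all $s\ge2$ with $\mathbf e_s\ne\pm\mathbf v$, where $\mathbf Q$ projects onto coordinates $k-L,\dots,k$. Since $\mathbf O_j(\mathbf e_s)=\mathbf x_j\mathbf e_s^T$ in this case, these terms act on subspaces orthogonal to one another and to the range of $\mathbf V_{\mathbf v}$.

Thus $\mathbf S_{\mathbf v}$ is a direct sum of $\mathbf J$, an identity, and possibly some principal submatrices of $\mathbf J$. Its spectrum lies in $[1,\kappa]$, and $\mathbf S_{\mathbf v}\mathbf V_{\mathbf v}\boldsymbol\theta=c\mathbf E_0$. Taking $\mathbf M_0=\delta\sqrt c\,\mathbf E_0$ gives (3), because $\theta_0=1$.

It remains to verify Definition 4. The matrix $\mathbf E_0$ is supported on level 0, which gives condition 1. Position $j$ has level $\min(j,k-j)$ and $\mathbf J$ is tridiagonal, which gives condition 2.

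For condition 3, consider first the entries of $\mathbf J-\mathbf I$ with both indices at most $L$. Their contribution does not involve $\mathbf v$. Neither does the total contribution of the entries with both indices at least $k-L$. In case (A), this is because $\mathbf O_j(-\mathbf v)=-\mathbf O_j(\mathbf v)$. In case (B), it is because the same block is placed on every channel $s\ge2$. The remaining entries join levels $L$ and $L$ when $k=2L+1$, and join level $L+1$ to level $L$ or $L+1$ when $k=2L+2$. In each instance the levels sum to at least $k-1$. □

**7. Minimax estimation and testing.**

7.1. *The limiting risk.* We can now prove (2).

THEOREM 3. *Fix $q\ge2$, $\kappa>1$, $\delta>0$ and an integer $k\ge0$. If $n\ll p^{(k+1)/(k+2)}$, then $\liminf\mathcal R(n,p)\ge r_k$. If also $n\gg p^{k/(k+1)}$, then*

$$\mathcal R(n,p)\longrightarrow r_k.$$

PROOF. The upper bound is Proposition 1 for $k\ge1$, and is attained by a random guess for $k=0$.

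For the lower bound with $k\ge1$, apply Proposition 2 with $\tan^2\phi=\min(t_k^2,q-1)$. The average of $\mathbf b_{\mathbf v}\mathbf b_{\mathbf v}^T$ over $\mathcal V$ has largest eigenvalue $\cos^2\phi$. So every unit vector has average loss at least $2\sin^2\phi=r_k$. By Theorem 2, the mixtures $\mathbb P_{\mathbf S_{\mathbf v}}$ are within $o(1)$ of one another in total variation. Each is a mixture of members of $\mathcal P_p$ with direction $\mathbf b_{\mathbf v}$. Since the loss is bounded, every estimator has maximum risk at least $r_k-o(1)$.

For $k=0$, we use the classical second-moment argument [Ingster and Suslina (2003)]. For any fixed $\mathbf b$, take $\boldsymbol\Sigma=\mathbf I$ and $\mathbf a$ uniform on $\{\pm\delta/\sqrt p\}^p$. The likelihood ratio of this mixture against $\mathbf M=\mathbf 0$ has second moment $\cosh(n\delta^2/p)^p\le\exp\{n^2\delta^4/(2p)\}\to1$. Hence the mixtures for different $\mathbf b$ are within $o(1)$ in total variation. Averaging over $\mathbf b=\mathbf e_1,\dots,\mathbf e_q$ gives the bound $r_0$. □

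COROLLARY 1. *For fixed $q\ge2$, $\kappa>1$ and $\delta>0$, we have $\mathcal R(n,p)\to0$ if and only if $\liminf\log n/\log p\ge1$.*

PROOF. If the condition holds, Proposition 1 applies for every $k$, and $r_k\to0$. Otherwise, $n\ll p^{(k+1)/(k+2)}$ along a subsequence for some $k$, and $r_k>0$. □

7.2. *Choosing between two channel subspaces.* Suppose $\operatorname{span}(\mathbf b)$ is known to be one of two given lines. Let $\mathcal E(n,p)$ be the infimum, over all tests, of the sum of the two maximal error probabilities within $\mathcal P_p$.

THEOREM 4. *Fix $\kappa>1$, $\delta>0$ and the angle $\omega\in(0,\pi/2]$ between the two lines. The number of channels $q\ge2$ may depend on $p$. Let $k$ be the least positive integer with $t_k<\tan(\omega/2)$. Then*

$$\mathcal E(n,p)\to0\ \text{ if }n\gg p^{k/(k+1)},\qquad\mathcal E(n,p)\to1\ \text{ if }n\ll p^{k/(k+1)}.$$

*For orthogonal lines, such as two individual channels,*

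$$k=\Big\lfloor\frac{\pi}{4\arctan\kappa^{-1/2}}\Big\rfloor.$$

PROOF. Multiplying $\mathbf X$ on the right by an orthonormal basis of the plane containing the two lines preserves (3). So does appending independent standard normal columns or rotating the channels. We may therefore assume that $q=2$.

The average of the projections onto the two lines has operator norm $\cos^2(\omega/2)<1/(1+t_k^2)$. By Theorem 1 and Lemma 4, the two hypotheses have disjoint compact sets of $k$-profiles. Lemma 3 then provides a consistent test when $n\gg p^{k/(k+1)}$.

For the converse with $k\ge2$, note that $\tan(\omega/2)\le\min(1,t_{k-1})$. Apply Proposition 2 and Theorem 2 with $k-1$ in place of $k$ and $\phi=\omega/2$. For $k=1$, use the last paragraph of the proof of Theorem 3.

Finally, by part 2 of Lemma 2, $t_k<1$ exactly when $(k+1)\alpha>\pi/4$. The least such $k$ is $\lfloor\pi/(4\alpha)\rfloor$. □

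EXAMPLE 2. For deciding which of two channels carries the signal, the exponent jumps at $\kappa=\cot^2(\pi/(4j))$, $j=2,3,\dots$. With the endpoints rounded, the first thresholds are as follows.

| $\kappa$ | $(1,5.83)$ | $[5.83,13.93)$ | $[13.93,25.27)$ | $[25.27,39.86)$ |
|---|---|---|---|---|
| Threshold for $n$ | $p^{1/2}$ | $p^{2/3}$ | $p^{3/4}$ | $p^{4/5}$ |

7.3. *Known or separable covariance.* The steps beyond $\sqrt p$ require a covariance that is both unknown and nonseparable. For $\boldsymbol\Sigma=\mathbf I$, the following fact is contained in Cai and Zhang (2018).

PROPOSITION 3. *Fix $q$, $\kappa$ and $\delta$. Suppose that $\boldsymbol\Sigma$ is known, or that $\mathcal P_p$ is restricted to covariances $\boldsymbol\Sigma_R\otimes\boldsymbol\Sigma_L$ with unknown factors. Then the minimax risk tends to zero whenever $n\gg\sqrt p$.*

PROOF. If $\boldsymbol\Sigma$ is known, apply $\boldsymbol\Sigma^{-1}$ to the means of two half-samples, obtaining $\hat{\boldsymbol\Theta}_1$ and $\hat{\boldsymbol\Theta}_2$. The matrix $\hat{\boldsymbol\Theta}_1^T\hat{\boldsymbol\Theta}_2$ has mean $\|\mathbf a\|^2\mathbf b\mathbf b^T$, with $\|\mathbf a\|^2\ge\delta^2/\kappa$. Its entries have variance $O(1/n+p/n^2)$, so its leading singular vector is uniformly consistent.

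In the separable case, normalize so that $\operatorname{tr}\boldsymbol\Sigma_L=p$. Then $\mathbf I\preceq\boldsymbol\Sigma_R\preceq\kappa\mathbf I$, and $(\mathbf Z_1-\mathbf Z_2)^T(\mathbf Z_1-\mathbf Z_2)/(2p)$ is unbiased for $\boldsymbol\Sigma_R$, with entries of variance $O(1/p)$. Since $\mathbf M=\boldsymbol\Sigma_L\mathbf a\mathbf b^T\boldsymbol\Sigma_R$, the matrix $\mathbf M^T\mathbf M$ has range $\operatorname{span}(\boldsymbol\Sigma_R\mathbf b)$ and nonzero eigenvalue at least $\delta^2$. This matrix is the 1-profile, so Lemma 3 estimates it consistently. The two estimates together give a uniformly consistent estimate of $\operatorname{span}(\mathbf b)$. □

**8. Discussion.** The lower bounds were proved for normal classes and one-dimensional folding subspaces, and so they hold for every larger model. In particular, no choice of ridge parameter, pre-screening or objective function can make a dimension-folding method uniformly consistent for the channel subspace over $\mathcal P_p$ when $n\le p^{1-\varepsilon}$.

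The matching upper bound has a narrower scope. It uses normality, rank one and fixed $q$, and the estimator is randomized and depends on $\kappa$ and $\delta$. Its purpose is to show that the constants $r_k$ cannot be raised. We have not determined the risk at the boundaries $n\asymp p^{k/(k+1)}$, for growing $q$, or for folding subspaces of higher dimension.
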